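# Perfect recovery of a deterministic recurrent neural network from a single orbit

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $N$ neurons with states $\pm1$ evolves without noise, $x(t+1)=\mathrm{sign}(Jx(t))$, from a uniformly random initial state. Its weights are i.i.d., centred, and take finitely many values. We determine how long one orbit has to be observed for $J$ to be inferred.

For an orbit of length $\alpha N$, we compute the limiting free entropy of the matrices compatible with it. This reveals a first-order phase transition at a threshold $\alpha_c$ given by a scalar variational formula. Above $\alpha_c$, Bayes optimal inference recovers all but a vanishing fraction of the weights. Below $\alpha_c$, no estimator does. The threshold is strictly larger than that of a perceptron with independent inputs. These statements are information-theoretic, and no efficient algorithm is claimed.

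The signal generates its own measurement matrix, and no randomness enters after time zero. The proof shows that the observer's uncertainty about a small group of neurons acts as a noise, which renews itself until the weights are known.

**Keywords:** recurrent neural networks, 1-bit compressed sensing, Bayesian inference, phase transitions, deterministic chaos.

## Introduction

Inferring the incoming weights of a neuron is a 1-bit compressed sensing problem whose measurement matrix is the firing pattern of the network. Schülke [1, sec. 3.5.3] tried to recover ternary weights in this way. He gave up because the patterns are strongly correlated, especially at low noise, and asked what performance such matrices allow. We answer this question at zero noise, for $\pm1$ neurons without thresholds.

### Existing work

For independent inputs, the transition to perfect recovery was predicted by Györgyi [2] and established in [3].

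For noisy asymmetric networks, mean-field equations were derived in [4]. Bachschmid-Romano and Opper [5] computed learning curves with the replica method, treating successive states as independent and Gaussian. They identified the covariance matrix $\mathbf C$ used below. Clark [6] studies the equivalence between the covariances of nonlinear and linear networks.

On the rigorous side, [7] treats autoregressive measurement matrices that are independent of the signal. The mean-field theory of [8] covers a fixed number of steps, and single-trajectory bounds such as [9] rely on noise to excite the system.

### Main contributions

Theorem 1 gives the free entropy of a deterministic orbit, and Theorem 2 the phase transition. Two ideas carry the proof.

- The posterior uncertainty on $\eta N$ rows of $J$ injects random bits into the dynamics. Chaos amplifies them, and the amplified noise forces a new injection (Proposition 7).
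- Correlations between successive states leave the free entropy unchanged. This follows from an inequality for monic polynomials in $J$ (Proposition 12).

We also use Chatterjee's approach to normal approximation [10], Lindeberg replacement as in [11], and adaptive interpolation [12] with the contact-point argument of the Hamilton–Jacobi approach [13].

### Organization

Section 1 states the results. Section 2 analyses a short window of the dynamics, and section 3 reduces the whole orbit to a Gaussian model. Section 4 solves that model, and section 5 proves the theorems.

### Notations

We write $|v|$ for the Euclidean norm, $\|v\|=|v|/\sqrt N$, $\langle v,v'\rangle=v\cdot v'/N$ and $\mathrm{tr}=\mathrm{Tr}/N$. The projection on the coordinates in $S$ is $P_S$, and $Q_S=1-P_S$. We set $|v|_\delta=\max_{|S|\le\delta N}|P_Sv|$. Row $i$ of $J$ is $J_i$, $\xi$ is standard Gaussian, and $h_2$ is the binary entropy in nats. A term $o_\theta(1)$ vanishes with $\theta$, and "whp" means with probability tending to one.

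Two standard facts are used repeatedly.

- **(F1)** Under a product measure on $N$ sites, the Hamming $\delta N$-neighbourhood of an event of probability at least $\theta$ has probability $1-e^{-cN}$. Two such events are at distance $O(\sqrt N)$ [19].
- **(F2)** Suppose two binary strings of length $K$ differ in an expected fraction $p\le1/2$ of positions. Then their entropies, under any common conditioning, differ by at most $Kh_2(p)$.

## 1 Setting and results

### 1.1 Generating model

Let $p_W$ have finite support, mean $0$, variance $1$ and entropy $H$. After rescaling, this includes the ternary weights of [1]. Let $J_{ij}=w_{ij}/\sqrt N$ with $w_{ij}$ i.i.d. of law $p_W$. Let $x(0)$ be uniform on $\{\pm1\}^N$ and independent of $J$, and set
$$x(t+1)=\mathrm{sign}(Jx(t)),\qquad \mathrm{sign}(0)=1 .$$
We observe $x(0),\dots,x(T)$ with $T=\lfloor\alpha N\rfloor$.

Let $Z_i(t)$ be the prior probability of the rows $u$ such that $\mathrm{sign}(u\cdot x(s))=x_i(s+1)$ for all $s<t$. Given the orbit up to time $t$, the rows are independent. The law $\nu_i(t)$ of row $i$ is the prior restricted to that set. Define
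$$\mathcal Z=\prod_iZ_i(T),\qquad \mathrm{MMSE}=\tfrac1N\,\mathbb E\big\|J-\mathbb E[J\mid \text{orbit}]\big\|_F^2 .$$

### 1.2 Free entropy

Let $a^2=2/\pi$ and $b^2=1-a^2$. Let $\mathfrak c$ be a standard circular element, which is the limit of $J$ in $*$-moments. Let $\mu$ be the spectral law of
$$\mathbf C=b^2\sum_{m\ge0}a^{2m}\mathfrak c^m\mathfrak c^{*m}.$$
The series converges because $\|\mathfrak c^m\|\le m+1$. The law $\mu$ has mean $1$ and support in $[b^2,\infty)$. It is not a point mass, since $\mathbf C=b^2+a^2\mathfrak c\mathbf C\mathfrak c^*$ and $\mathfrak c\mathfrak c^*\ne1$.

With $w\sim p_W$ and $\Phi$ the Gaussian distribution function, set
$$I_0(\gamma)=I(w;\sqrt\gamma\,w+\xi),\qquad s(v)=\mathbb E\,h_2\Big(\Phi\big(\xi\sqrt{(1-v)/v}\big)\Big),\quad s(0)=0 .$$
For a compactly supported law $\nu$ on $[0,\infty)$, set $\Lambda_\nu(0)=0$ and
$$\Lambda_\nu(E)=\sup_{\lambda>0}\Big[\int\log(\lambda+y)\,\nu(dy)-\lambda E\Big]+\log E+1,$$
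$$\psi_{\gamma_0}(\nu)=\inf_{\gamma\ge0}\Big\{I_0(\gamma_0+\gamma)+\tfrac12\max_{E\in[0,1]}\big[\Lambda_\nu(E)-\gamma E\big]\Big\}.$$
Let $r\mu$ denote $\mu$ dilated by $r$, so that $\Lambda_{r\mu}(E)=\Lambda_\mu(rE)$. Define
$$\mathcal I(\alpha,\gamma_0)=\inf_{r\ge0}\Big\{\psi_{\gamma_0}(r\mu)+\max_{v\in[0,1]}\big[\alpha s(v)-rv/2\big]\Big\},\qquad \mathcal I(\alpha)=\mathcal I(\alpha,0).\tag{1}$$
The function $\mathcal I(\alpha)$ is continuous, nondecreasing and at most $\min(H,\alpha\log2)$.

**Theorem 1.** For the model of section 1.1 and every $\alpha>0$, $-N^{-2}\log\mathcal Z\to\mathcal I(\alpha)$ in probability and in mean.

### 1.3 Phases and phase transition

Let $\alpha_c=\inf\{\alpha:\mathcal I(\alpha)=H\}$. Define $\alpha_{\rm iid}$ in the same way, with $I_0(r)$ in place of $\psi_0(r\mu)$. This is the threshold for independent inputs [2, 3], about $1.25$ for $\pm1$ weights.

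**Theorem 2.** For the model of section 1.1, $\alpha_{\rm iid}<\alpha_c<\infty$, and there are two phases.

1. If $\alpha>\alpha_c$, then $\mathrm{MMSE}\to0$. Rounding the posterior mean gives $o(N^2)$ wrong weights whp.
2. If $\alpha<\alpha_c$, there is $\delta>0$ such that any estimator has at least $\delta N^2$ wrong weights whp. Moreover $\liminf\mathrm{MMSE}\ge E_0$, where $E_0>0$ depends only on $p_W$.

## 2 A window of the dynamics

### 2.1 Hidden neurons

Fix a set $G$ of about $\eta N$ neurons, with $\eta$ small, and let $M=Q_GJ$. Let $J^\circ$ be $J$ with its rows in $G$ replaced by fresh i.i.d. rows. For $t\ge-1$ let $\mathcal F_t=\sigma(J^\circ,x(0),\dots,x(t))$. Given $\mathcal F_t$, the *site variables* $\omega_j=(x_j(t+1),J_j)$ are independent.

In this section, expectations are conditional on $\mathcal F_t$ and time horizons are fixed. We write
$$x_k=x(t+1+k),\quad m_k=\mathbb Ex_k,\quad q_k=\|m_k\|^2,\quad c_{kl}=\mathrm{tr}\,\mathrm{Cov}(x_k,x_l).$$
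The *injected variance* at time $t$ is $1-q_0$. The time $t$ is *live* if $1-q_0\ge v_0$, for a constant $v_0>0$ chosen later.

A *replica* of $i$ is a row with the conditional law of $J_i$, independent of the $\omega_j$ with $j\ne i$. Replicas may be coupled arbitrarily with $\omega_i$ and with each other.

### 2.2 Words

A *word* of type $(p,q)$ in $J$ is a product $D_0JD_1\cdots JD_pJ^\top D_{p+1}\cdots J^\top D_{p+q}$ with diagonal matrices $D_l$. It is *forward* if $q=0$. Lengths and diagonal entries are bounded by arbitrary fixed constants. The next two lemmas are proved in the appendix.

**Lemma 1.** For each $\theta>0$ there is $\delta>0$ such that whp the following hold for all words $V$ simultaneously.

(a) $|J_iVJ_i^\top-\mathrm{tr}\,V|\le\theta$ for all but $\theta N$ indices $i$.

(b) If $p\ge q$, then $|J_iV|_\delta\le\theta$ and $|J_iVJ^\top Q_{\{i\}}|_\delta\le\theta$ for all but $\theta N$ indices $i$.

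(c) $\|M^p\|_{op}\le3(p+1)$. For fixed $\bar\eta$, $\|P_SJM^pP_S\|_{op}\le C_p\sqrt{\bar\eta\log(e/\bar\eta)}$ whenever $S\supset G$ and $|S|\le\bar\eta N$.

We call the rows in (b) *spread*. Telescoping from the left gives the following principle.

**(S)** Change $o(N)$ rows of $J$ other than $J_i$, and change each diagonal matrix by $o(\sqrt N)$ in Frobenius norm. If the initial segments of a row in (b) are spread before and after, that row changes by $O(\theta)+o(1)$.

A diagonal matrix depending on the sites is *stable* if changing $o(N)$ sites changes it by $o(\sqrt N)$ in Frobenius norm.

**Lemma 2.** Let $W$ and $W'$ be forward words in two matrices $J$ and $J'$ of bounded norm. Then $WW'^\top$ is a linear combination, possibly an integral, of bounded total weight, of expectations of words in a single matrix. Row $l$ of that matrix is $J_l$ or $J'_l$, according to independent auxiliary site variables. If the original diagonal matrices are stable, so are the new ones.

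By independence, three more properties hold whp for all $i\in G$ and fixed $m$:

- $|J_i(J^\circ)^m|=1+o(1)$;
- $|J_i((J^\circ)^m-M^m)|^2\le C_m\eta$;
- $J_i$ has prior probability $e^{-N(H+o(1))}$.

Also $\|J\|_{op}\le3$ with probability $1-e^{-cN}$.

By Doob's inequality, whp all these properties have conditional probability $1-o(1)$ at every time $t$, and the norm bound has conditional probability $1-e^{-cN/2}$. We only consider such times, and all estimates are uniform over them. The event $\|J\|_{op}>3$ can be ignored, since all quantities are polynomially bounded.

### 2.3 Step 1: a smoothed chain

Fix $\epsilon>0$ and a set $B$ of *silenced* neurons, of size proportional to $N$. With $\sigma(h)=\tanh(h/\epsilon)$, define
$$X_0=Q_Bx_0,\qquad X_{k+1}=Q_B\sigma(JX_k),\qquad D_k=Q_B\,\mathrm{diag}\,\sigma'(JX_k).$$
This chain does not depend on the sites in $B$. Let $\tilde X_k=X_k-\mathbb EX_k$, and define the residuals
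$$r_{k+1}=Q_G\big(\tilde X_{k+1}-(\mathbb ED_k)J\tilde X_k\big).$$

**Lemma 3.** The covariance matrices of the $X_k$ have bounded norm. For $i$ uniform in $B$, statements (a) and (b) hold in probability.

(a) Given $i$ and finitely many replicas $u^1,\dots,u^n$ of $i$, the array $(u^e\cdot X_k)_{e,k}$ is asymptotically Gaussian, with its own mean and covariance.

(b) Let $Z,Z'$ be sums of vectors $WX_k$, with $W$ a deterministic forward word in $M$. Then $J_i\mathrm{Cov}(Z,Z')J_i^\top=\mathrm{tr}\,\mathrm{Cov}(Z,Z')+o(1)$.

(c) For $t\ge0$, the off-diagonal part of $\mathrm{Cov}(r_k,r_l)$ has Frobenius norm $o(\sqrt N)$.

*Proof.* Let $\omega'$ equal $\omega$ on $B$ and be an independent copy elsewhere. Let $\Delta_jF$ be the value of $F$ with $\omega_j$ at site $j$ minus its value with $\omega_j'$ there. Let $\omega^s$ use $\omega'_j$ at each site independently with probability $s$. Differentiating $\mathbb EF(\omega)F'(\omega^s)$ gives the identity of [10]:
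$$\mathrm{Cov}(F,F')=\tfrac12\int_0^1\sum_j\mathbb E\big[\Delta_jF(\omega)\,\Delta_jF'(\omega^s)\big]ds.\tag2$$

Let $\Delta X_k$ have columns $\Delta_jX_k$, and put $A=J\Delta X_k$. Off the diagonal, $(\Delta X_{k+1})_{lj}=(D_kA)_{lj}+O(A_{lj}^2)$. The diagonal entries are $(\beta_{k+1})_{jj}+O(1\wedge|J'_j\cdot\Delta_jX_k|)$, where
$$\beta_0=Q_B\,\mathrm{diag}(x_0-x_0'),\qquad\beta_{k+1}=Q_B\,\mathrm{diag}\big(\sigma(JX_k)-\sigma(J'X_k)\big).$$
The entrywise square satisfies $\|A\odot A\|_{op}\le\|A\|_{op}^2$. Hence each $\Delta X_k$ has bounded norm, and so do the covariances. By induction,
$$\Delta X_k=\sum_{l\le k}D_{k-1}J\cdots D_lJ\,\beta_l+R_k,\qquad\mathbb E\|R_k\|_F^2=o(N).\tag3$$
Indeed, Lemma 1(b) applied to $J^\top$ shows that most columns of $A$ have small entries. So $A\odot A$ and the diagonal of $A$ are $o(\sqrt N)$. Also $J'_j\cdot\Delta_jX_k$ has the law of $-A_{jj}$.

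The matrices $D_k$ and $\beta_k$ are stable, because changing $\delta N$ sites moves $X_k$ by $O(\sqrt\delta)$ in $\|\cdot\|$.

(a) Independent replicas of the different $i$ form a matrix with the law of $J$. Therefore $|u^eR_k|=o(1)$ in mean square over $i$. Let $F$ be a linear combination of the $u^e\cdot X_k$. Up to $o(1)$, the vector $(\Delta_jF)_j$ is a sum of spread rows. For smooth bounded $g$, (2) and Taylor's formula give
$$\mathbb E(F-\mathbb EF)g(F)=\mathbb E\,\Gamma g'(F)+o(1),\qquad\Gamma=\tfrac12\int_0^1\sum_j\Delta_jF(\omega)\Delta_jF(\omega^s)\,ds .$$
By (S) and (F1), the integrand is within $o(1)$ of its mean. Thus $\Gamma=\mathrm{Var}F+o(1)$, and Stein's characterization applies.

(b) Insert (3) into (2), then apply Lemma 2 and Lemma 1(a). Each mixed matrix of Lemma 2 has the conditional law of $J$, and its row $i$ is $J_i$.

(c) For $t\ge0$ the $\beta_l$ are supported in $G$. By (2), (3) and Lemma 2, the covariance is, up to $o(\sqrt N)$, a bounded combination of terms
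$$\mathbb E\big[\tilde D\,MVM^\top\tilde D'\big].$$
Here $\tilde D$ and $\tilde D'$ are *centred* diagonal matrices, $V$ is a word in a single matrix, and all diagonals are stable.

Suppose $V$ has type $p\ge q$. Take $j\notin G$ and a unit vector $v$ with $v_j=0$. For most $j$, (S) and (F1) show that $J_jVM^\top\tilde D'v$ has variance $o(1)$, uniformly in $v$. Its product with the centred $\tilde D_{jj}$ therefore has mean $o(1)$. So most rows are $o(1)$ off the diagonal. If $p<q$, transpose. ∎

### 2.4 Step 2: Gaussian fields

Let $B$ contain each neuron independently with probability $\eta'$, and let $i$ be uniform in $\{1,\dots,N\}$. A quantity is *negligible* if it vanishes when $N\to\infty$, then $\eta'\to0$, then $\epsilon\to0$. Let $(\mathcal Y_k)$ be an independent Gaussian process with means $m_k$ and the covariance of the chain silenced on $B\cup\{i\}$.

**Proposition 4.** Let $t$ be live.

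(a) Given $i,B,\omega_i$ and the replicas, the laws of $(u^e\cdot x_k)$ and $(u^e\cdot\mathcal Y_k)$ are at negligible distance, in probability. In particular, given $\omega_i$, the fields $J_i\cdot x_k$ are asymptotically Gaussian with means $J_i\cdot m_k$ and covariances $c_{kl}$. Moreover $c_{kk}\ge c(k,v_0)>0$.

(b) Let $F(\omega)$ be bounded. Suppose that, starting from any $\omega$ in a set of probability $1-o(1)$, $F$ changes by $o_\delta(1)$ when $\delta N$ sites change and each $x_k$ moves by at most $\delta$ in $\|\cdot\|$. Then $\mathbb P(|F-\mathbb EF|>\theta)\le e^{-cN}$ for each $\theta>0$.

*Proof.* Write $X^B$ for the chain silenced on $B$. We have $\|X_k^\emptyset-X_k^B\|=O(\sqrt{\eta'})$. Since $i$ is independent of $B$, the operator norm bound makes $u^e\cdot(X^\emptyset_k-X^B_k)$ of order $\sqrt{\eta'}$ in root mean square.

By the mean value theorem, $X_k^B-X_k^{B\cup i}$ is a bounded combination of $i$-th columns of forward words. Their diagonals are within $O(1)$ in Frobenius norm of those of $X^{B\cup i}$. Hence $u^e\cdot(X_k^B-X_k^{B\cup i})$ is, up to $o(1)$, a sum of single entries of spread rows, so it is $o(1)$.

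Given the set $B\cup\{i\}$, the index $i$ is uniform in it. Lemma 3 thus proves the Gaussian statements for $X^\emptyset$. The means are compared by taking a replica independent of $\omega$.

The mean fields have bounded average square. If the fields of $X_k^\emptyset$ have variance bounded below, then so does $X_{k+1}^\emptyset$, uniformly in small $\epsilon$. Starting from $v_0$, the expected fraction of fields in $[-\theta,\theta]$ is therefore at most $C_k\theta+o(1)$. Now
$$\|x_{k+1}-X^\emptyset_{k+1}\|^2\le C\Big(\tfrac1N\#\{j:|J_j\cdot X^\emptyset_k|\le\theta\}+\theta^{-2}\|x_k-X^\emptyset_k\|^2+e^{-\theta/\epsilon}\Big).$$
By induction $\|x_k-X_k^\emptyset\|$ is negligible, which proves (a).

Likewise, if $\omega$ has few fields near zero, changing $\delta N$ sites moves its true trajectory by $o_\delta(1)$. Apply (F1) to the set of such $\omega$ with $F$ below its median, and then above it. This proves (b). ∎

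### 2.5 Step 3: loss of memory

Let $\varphi_q(h)=\mathbb E\,\mathrm{sign}(h+\sqrt{1-q}\,\xi)$ and $\kappa(q)=\frac2\pi\arcsin q$. At a live time, Proposition 4 gives
$$m_{k+1}=\mathbb E\,\varphi_{q_k}(Jm_k)+o(1)\quad\text{in }\|\cdot\|.\tag4$$

A time $s$ is *$\theta$-normal* if two conditions hold:

- the empirical law of $Jx(s)$ is within $\theta$ of $\mathcal N(0,1)$ in bounded Lipschitz distance;
- $|\langle x(s),x(s')\rangle|\le\theta$ for $0<s-s'\le1/\theta$.

The time $t$ is *$\theta$-clear* if, given $\mathcal F_t$, the next $1/\theta$ times are all $\theta$-normal with probability at least $1-\theta$.

**Proposition 5.** There are constants $\rho_0,p,C$ such that the following hold for all small $\eta$ and live $t$.

(a) If $q_k\le\rho_0^2$, then $q_{k+l}\le C4^{-l/p}+o(1)$ for each $l$.

(b) There is $k_1=O(\log(1/v_0))$ such that $q_{k_1}\le\rho_0^2$ whenever $t$ is $\theta$-clear with $\theta$ small enough.

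*Proof.* (a) It suffices to show that $\|m_k\|\le\rho\le\rho_0$ implies $\|m_{k+p}\|\le\rho/2$ for large $N$. By (4), $\|m_{k+l}\|\le C_p\rho$ for $l\le p$.

Let $S$ consist of $G$ and of the $j\notin G$ with $|J_j\cdot m_{k+l}|>\sqrt\rho$ for some $l<p$. Then $|S|\le(\eta+C_p\rho)N$. Since $|\varphi_q(h)-ah|\le C|h|\min(1,|h|+q)$, we can write
$$m_{k+l+1}=aMm_{k+l}+e_l+f_l,$$
where $\|e_l\|\le C_p\rho^{3/2}$, $f_l$ is supported in $S$, and $\|f_l\|\le C\,\mathbb E\|P_SJm_{k+l}\|$.

Expand $m_{k+l}$ with this recursion. Lemma 1(c) gives $\|f_l\|\le(C(l+1)a^l+\zeta)\rho$, where $\zeta\to0$ with $\eta$ and $\rho_0$ at fixed $p$. Expanding once more,
$$\|m_{k+p}\|\le(Cp^3a^p+C_p\zeta)\rho .$$
Choose $p$, and then $\eta$ and $\rho_0$.

(b) Let $U=J_i\cdot m_k$ with $i$ uniform. The law of $U+\sqrt{1-q_k}\,\xi$ is within $O(\theta)$ of $\mathcal N(0,1)$. By tightness and characteristic functions, the law of $U$ is within $o_\theta(1)$ of $\mathcal N(0,q_k)$. Jensen's inequality in (4) gives, for $q_k\le1-v_0$,
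$$q_{k+1}\le\mathbb E\varphi_{q_k}(U)^2+o(1)\le\kappa(q_k)+o_\theta(1).$$
The iterates of $\kappa$ go from $1-v_0$ to below $\rho_0^2/2$ in $O(\log(1/v_0))$ steps. ∎

We call $t$ *good* if it is live and $q_{k_1}\le\rho_0^2$.

### 2.6 Step 4: the linear equivalent

Let $g_k$ be independent standard Gaussian vectors. The *ideal design* of depth $d$ is
$$Y_k=\sum_{m<d}b_m(J^\circ)^mg_{k-m},\qquad b_m=\frac{ba^m}{\sqrt{1-a^{2d}}}.$$

**Proposition 6.** Let $\vartheta>0$. Take $d$ large, and then $\eta$ small. There is $l_0$, independent of $v_0$, with the following property. Let $k_*=k_1+l_0$, and let $I$ be a finite interval of integers at least $k_*$. If $t\ge0$ is good and $\theta$-clear, with $\theta$ small enough, then $\mathcal Y$ and $Y$ can be coupled so that
$$\operatorname*{avg}_{i\in G,\,k\in I}\mathbb E\big(J_i\cdot(\mathcal Y_k-Y_k)\big)^2\le\vartheta+\text{negligible}.$$

*Proof.* We omit negligible terms. Let $\Sigma_j$ be the covariance matrix of $(r_{k,j})_k$, for $k$ within distance $d$ of $I$. For $j\notin G$ the fields are Gaussian, and $(\mathbb ED_k)_{jj}=\varphi'_{q_k}(J_j\cdot m_k)$. Therefore
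$$\operatorname*{avg}_{j\notin G}\big((\mathbb ED_k)_{jj}-a\big)^2+\operatorname*{avg}_j\big(\Sigma_j(k+1,k+1)-b^2\big)^2\le C(\eta+q_k).$$
Functions of two jointly Gaussian variables are at most as correlated as the variables. For $k\ne l$, clearness thus gives
$$\operatorname*{avg}_j\Sigma_j(k+1,l+1)^2\le Cc_{kl}^2\le C(q_kq_l+\theta^2).$$

We have $\tilde X_{k+1}=aM\tilde X_k+r_{k+1}+e_{k+1}$ with $\mathbb E\|e_{k+1}\|^2\le C(\eta+q_k)$. Iterating $d$ times and using Lemma 1(c),
$$\tilde X_k=\sum_{m<d}(aM)^mr_{k-m}+Z_k,\qquad\mathbb E\|Z_k\|^2\le C\Big(\eta+d^2a^{2d}+\max_{k-d\le l<k}q_l\Big).$$
A Gaussian family with the covariance of $(\tilde X,r,Z)$ satisfies the same linear relation. We modify it in five steps.

1. Remove the mean. This costs at most $9q_k/\eta$.
2. Remove $Z_k$. By Lemma 3(b), this costs $\mathbb E\|Z_k\|^2$.
3. Replace $(r_{k,j})_k$ by $\Sigma_j^{1/2}(g_{k,j})_k$. This costs $o(1)$, by Lemma 3(c) and the inequality $\|A^{1/2}-A'^{1/2}\|_F^2\le\mathrm{Tr}|A-A'|$.
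4. Replace $\Sigma_j^{1/2}$ by $b$. By Lemma 1(a), the cost is the mean square of the error in $\|\cdot\|$. It is controlled by $\|\Sigma_j^{1/2}-b\|_F\le\|\Sigma_j-b^2\|_F/b$.
5. Replace $M$ by $J^\circ$ and $ba^m$ by $b_m$.

The total cost is $Cd^2a^{2d}+C_d\eta$, plus terms that vanish as $l_0\to\infty$ and then $\theta\to0$. Proposition 5(a) makes the choice of $l_0$ uniform in $I$ and $v_0$. ∎

## 3 The whole orbit

### 3.1 The noise renews itself

Let $\bar m(t)=\operatorname{avg}_{i\in G}\mathbb E_{\nu_i(t)}|u-\mathbb Eu|^2$. Let $t_\delta$ be the first time at which $\bar m(t)<\delta$.

**Proposition 7.** Given $\delta>0$, take $\vartheta$ small, and $d,\eta$ as in Proposition 6. Then $v_0$ can be chosen so that, for every $\theta>0$, whp every $k_*+1$ consecutive times in $[0,T\wedge t_\delta)$ include a good $\theta$-clear time.

*Proof.* **A good clear time is followed by a live one.** Let $t\ge0$ be good and $\theta$-clear. If $\mathbb E[\bar m(t+1)\mid\mathcal F_t]<\delta/2$, Hoeffding's inequality gives $t_\delta\le t+1$ with conditional probability $1-e^{-cN}$.

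Otherwise, let $u,u'$ be independent samples of $\nu_i(t+1)$. They are replicas at time $t$. Set
$$\chi(z,z')=\min(1,|z|,|z'|)\,\mathbb 1(zz'<0),\qquad F=\operatorname*{avg}_{i\in G}\mathbb E_{u,u'}\,\chi(u\cdot x_{k_*},u'\cdot x_{k_*}).$$
On the ideal design, the two fields have variance $1+o(1)$, and their difference has variance at least $b^2|u-u'|^2$. For small $\vartheta$, Propositions 4(a) and 6 give $\mathbb E[F\mid\mathcal F_t]\ge2c_\delta$, with $c_\delta>0$ depending only on $\delta$. By Proposition 4(b), $F\ge c_\delta$ with probability $1-e^{-cN}$.

Let $p_{i,k}$ be the probability, given $\mathcal F_{t+1+k}$, of the output that neuron $i$ actually gives on $x_k$. The product $\prod_{k\le k_*}p_{i,k}$ is the $\nu_i(t+1)$-probability of a sign pattern. It is therefore at most $1-\frac12\mathbb E_{u,u'}\chi$. Hence
$$\sum_{k\le k_*}\operatorname*{avg}_{i\in G}(1-p_{i,k})\ge c_\delta/2 .$$
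Given the past, the variables $1-p_{i,k}$ are independent over $i$, and their means are half the variances of the outputs. So, with probability $1-e^{-cN}$, some time in $(t,t+k_*+1]$ has injected variance at least $\eta c_\delta/(2k_*+2)$. Since $k_*=O(\log(1/v_0))+l_0$, this exceeds $v_0$ when $v_0$ is small.

**Good times keep the orbit normal.** The time $-1$ is good, since $m_0=0$ and (4) give $m_k=o(1)$ for all $k$. Proposition 4(a) then gives $\mathbb E\langle x(0),x(s)\rangle=o(1)$ for fixed $s\ge1$.

Let $\mathcal E$ be the event that, in a long fixed window after every good time $t\le T$, the empirical laws of the fields and the overlaps are very close to their conditional means. By Proposition 4(b), $\mathcal E$ holds whp. By Doob's inequality, whp $\mathbb P(\mathcal E\mid\mathcal F_t)\ge1-\theta$ for all $t$.

Consider times $s,s'$ late in such a window, or anywhere in the window of $-1$. The means are then small by Proposition 5(a). On $\mathcal E$ the fields are within $\theta$ of normal, and
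$$\big|\langle x(s+1),x(s'+1)\rangle-\kappa(\langle x(s),x(s')\rangle)\big|\le\theta/3 .$$
Since $|\kappa(q)|\le2|q|/3$ for $|q|\le1/2$, overlaps that start below $\theta$ stay below $\theta$.

Consequently, if good times have had gaps at most $k_*+1$ up to $t$, then all times up to $t+k_*+1$ are $\theta$-clear. By Proposition 5(b), the live ones among them are good.

Time $0$ is live if $v_0<\eta/2$. Induction and a union bound over $t\le T$ finish the proof. ∎

### 3.2 Replacing the orbit by independent blocks

An *ideal block* consists of $Y_1,\dots,Y_K$ and the labels $\mathrm{sign}(u\cdot Y_k)$. Given $J^\circ$, let $\mathcal K_n(\nu)$ be the mutual information between $u\sim\nu$ and the following data: $n$ independent blocks, and the vector $\sqrt{\gamma_0N}\,u+\xi$.

Let $t_n$ be the first good $\theta$-clear time from $nK$ on. Let $n(t)$ start at $\bar n=\lfloor T/K\rfloor$ and decrease by one at each of $t_0,\dots,t_{\bar n-1}$. Set
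$$L(t)=-\frac1N\operatorname*{avg}_{i\in G}\log Z_i(t),\qquad f(t)=L(t)+\frac1N\operatorname*{avg}_{i\in G}\mathcal K_{n(t)}(\nu_i(t)).$$

**Proposition 8.** For $K>2k_*+2$ and $\theta$ small, whp, for all $t\le T\wedge t_\delta$,
$$\big|f(t)-\mathcal K_{\bar n}(\text{prior})/N\big|\le\alpha\big(o_\vartheta(1)+Ck_*/K\big)+o(1).$$

*Proof.* Consider $-\log Z_i(t)+\mathcal K_n(\nu_i(t))$ at fixed $n$. By the chain rule, its one-step drift is the entropy of $x_i(t+1)$ given $\mathcal F_t$ and the ideal data. This lies in $[0,\log2]$. At $t_n$ we subtract the conditional entropy of one ideal block.

The process and its compensator are $O(N)$, and so is its martingale part. These martingales are orthogonal for different $i$, because the outputs are independent given $\mathcal F_t$. Their contribution to $f$ is thus $O(N^{-1/2})$, uniformly in time.

The expected drift over $K$ steps from $t_n$ is $-\mathbb E\log\pi$. Here $\pi$ is the posterior probability, given $\mathcal F_{t_n}$ and the remaining ideal data, that a row reproduces the next $K$ outputs of neuron $i$.

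Given the other rows, these outputs determine the states, so $\mathbb P(\pi\le y)\le2^Ky$. We may therefore approximate $-\log\pi$ by a polynomial in $\pi$. The expectation of that polynomial involves only the signs of the fields of finitely many replicas. By Proposition 4(a), we can replace $x_k$ by $\mathcal Y_k$.

Next drop the first $k_*+1$ labels, and replace $\mathcal Y$ by $Y$. By Proposition 6, this changes an expected fraction $O(\vartheta^{1/3})$ of the labels. By (F2), the expected drift between $t_n$ and $t_{n+1}$ equals the subtracted entropy up to $Ko_\vartheta(1)+Ck_*$, on average over $i$. Azuma's inequality over the blocks concludes. ∎

## 4 Analysis of the Gaussian model

Let $w=\sqrt Nu$. A linear channel with matrix $R\succeq0$ returns $R^{1/2}w+\xi$. Let $V$ be the posterior covariance of $w$. The mutual information is concave in $R$, with gradient $\frac12\mathbb EV$. The derivative of $\mathbb EV$ in the direction $R'$ is $-\mathbb E[VR'V]$ [17]. These facts also hold conditionally on other data.

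### 4.1 Interpolation

Let $f_n(h)$ be smooth, concave, $L_0$-Lipschitz functions of a positive semidefinite matrix $h$ of fixed size, with $|f_{n+1}-f_n|\le L_0/N$. Set
$$f_n^\epsilon(h')=\min_h\big[f_n(h)+|h-h'|^2/2\epsilon\big]=f_n(h')+O(\epsilon).$$
If $h'\succeq3L_0\epsilon$, a minimizer $h$ is interior, lies within $2L_0\epsilon$ of $h'$, and satisfies
$$f_n(h+y)\ge f_n(h)+\nabla f_n(h)\cdot y-|y|^2/2\epsilon .\tag5$$
We call $(n,h)$ a *contact point*.

**Lemma 9.** For bounded $y\succeq0$,
$$N\big[f^\epsilon_n(h')-f^\epsilon_{n-1}(h'+y/N)\big]\ge N(f_n-f_{n-1})(h)-\nabla f_n(h)\cdot y-o(1),\tag6$$
$$N\big[f^\epsilon_{n+1}(h')-f^\epsilon_n(h'+y/N)\big]\le N(f_{n+1}-f_n)(h)-\nabla f_n(h)\cdot y+o(1).\tag7$$
In each line, $h$ is the minimizer for the term $f^\epsilon_n$.

*Proof.* For (6), test $f_{n-1}^\epsilon$ with $h+y/N$. By concavity and (5),
$$N[f_{n-1}(h+y/N)-f_{n-1}(h)]\le\sqrt N[f_{n-1}(h)-f_{n-1}(h-y/\sqrt N)]\le\nabla f_n(h)\cdot y+o(1).$$
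For (7), test $f^\epsilon_{n+1}$ with $h$, and use $\nabla f_n(h)=-(h-h'-y/N)/\epsilon$. ∎

Below, $Nf_n(h)$ is a mutual information, up to a term independent of $h$. It includes a linear channel whose matrix $R(h)$ is linear in $h$, and one coordinate of $h$ multiplies the identity.

In both applications, the log-likelihood ratio divided by $N$ concentrates. Indeed:

- it changes by $O(1/N)$ with each block of smoothed labels;
- it is $O(N^{-1/2})$-Lipschitz in the Gaussian noise;
- it is $O(1)$-Lipschitz in the Haar matrix, when there is one;
- its mean given $w$ is Lipschitz in $\|w\|$, as one sees by coupling the labels, so (F1) applies.

**Lemma 10.** At contact points in a bounded set, $\mathbb E\,\mathrm{tr}V^2\le2/\epsilon$. For each $y$, $\mathrm{tr}(R(y)V)$ is within $o(1)$ of its mean in $L^1$.

*Proof.* The first claim is (5) in the direction of the identity. For the second, take $y\succeq0$ and add an independent channel $sR(y)$. Given the data, its information is at most $\frac{Ns}2\mathrm{tr}(R(y)V)$. It is also the conditional mean of a difference of two log-likelihood ratios, and therefore equals $N[f_n(h+sy)-f_n(h)]+o(N)$. By (5),
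$$\mathrm{tr}(R(y)V)\ge\mathbb E\,\mathrm{tr}(R(y)V)-s|y|^2/\epsilon-o(1).$$
Let $s\to0$, and extend to all $y$ by linearity. ∎

### 4.2 A linear channel

The next formula was predicted in [14]. It was proved for product ensembles in [15] and at high temperature in [16]. We need it for general spectra.

**Lemma 11.** Let $R$ be independent of $w$, with limiting spectral law $\nu$. Suppose that $R$ is either bounded and orthogonally invariant, or a fixed finite sum of matrices $p(J^\circ)p(J^\circ)^\top$ with $p$ polynomial. Then the mutual information of the channel $R+\gamma_0$, divided by $N$, tends to $\psi_{\gamma_0}(\nu)$ in probability.

*Proof.* **The function $\Lambda=\Lambda_\nu$.** We have $E\Lambda'(E)=1-E\lambda(E)$, where $\lambda(E)\ge0$ attains the supremum. Put $M_k=\int(\lambda+y)^{-k}d\nu$. Where $\lambda>0$,
$$(E\lambda)'=\lambda-M_1/M_2\le0,\qquad (E\lambda)''=2(M_1M_3-M_2^2)/M_2^3\ge0 .$$
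Thus $\mathcal H(t,E)=E\Lambda'(tE)$ is continuous, and is concave and nondecreasing in $E$. It satisfies $\int_0^1\mathcal H\,dt=\Lambda(E)$.

**Invariant case.** Condition on the spectrum. Let $Nf_n(h_1,h_2)$ be the information of the channel $tR+h_2$, where $t=n/N+h_1$. Work in the eigenbasis of $tR$, with eigenvalues $y_k$. The map from the channel matrix to $\mathbb EV$ commutes with rotations. Differentiating along a rotation of the $(k,l)$ plane gives
$$\mathbb EV_{kk}-\mathbb EV_{ll}=(y_l-y_k)\,\mathbb E[V_{kk}V_{ll}+V_{kl}^2].$$
At a contact point, let $E=\mathbb E\,\mathrm{tr}V$ and $\tau=\mathbb E\,\mathrm{tr}(tRV)$. Averaging over $l$ and using Lemma 10,
$$(1-\tau+y_kE)\,\mathbb EV_{kk}=E+o(1)$$
on average over $k$. Comparison with the best linear estimator shows that $1-\tau$ is bounded below. Unless $E\to0$, it follows that $(1-\tau)/E$ is asymptotically the maximizer $\lambda$ for the law $t\nu$. In either case $\partial_{h_1}f_n=\mathcal H(t,E)/2+o(1)$, while $\partial_{h_2}f_n=E/2$.

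Run Lemma 9 from $n=N$ down to $0$, starting at $h'=(0,\gamma_0)+3L_0\epsilon$, with $y=(0,\gamma_n)$.

In (6), take for $\gamma_n$ the slope of $\mathcal H(n/N,\cdot)$ at the current $E$. The right side becomes $\frac12\max_{E'}[\mathcal H(n/N,E')-\gamma_nE']$, up to errors vanishing with $1/N$ and $\epsilon$. Summing gives the lower bound $\psi_{\gamma_0}(\nu)$, with $\gamma$ the average of the $\gamma_n$.

In (7), take the slopes at a fixed $E_1\in[0,1]$. This bounds the information by the expression in $\psi_{\gamma_0}$ at $\gamma=\Lambda'(E_1)$. Values of $\gamma$ outside $[\Lambda'(1),\Lambda'(0)]$ do no better, since $0\le I_0'\le\frac12$.

**Polynomial case.** If $J^\circ$ is Gaussian, $R$ is invariant. Otherwise replace its entries by Gaussians one at a time.

Write the channel as $Aw+\xi$, where $A$ stacks the $p(J^\circ)^\top$. The derivatives of $A$ in one entry have bounded rank, and norm polynomial in $\|J^\circ\|_{op}$. The first three derivatives of the log-likelihood of a posterior sample $w'$ are therefore bounded sums of products of linear forms in $w$, $w'$ and $\xi'=\xi+A(w-w')$.

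By Bayes' rule, $(w',\xi')$ has the law of $(w,\xi)$. So the third derivative of the information is bounded in mean. Each replacement costs $O(N^{-3/2})$, which is $o(N)$ in total. Finally, the normalized information is Lipschitz in $\|J^\circ\|_F/\sqrt N$ on $\{\|J^\circ\|_{op}\le3\}$, so it concentrates by (F1). ∎

### 4.3 Correlated blocks

Let $\mathcal I_d$ be (1) with $\mathbf C$ replaced by $\mathbf C_d=\sum_{m<d}b_m^2\mathfrak c^m\mathfrak c^{*m}$. The operator $\mathbf C_d$ lies between $(1\pm\epsilon_d)\mathbf C$ with $\epsilon_d\to0$. By Lemma 11, $\psi_{\gamma_0}(r\mu)$ is concave in $r$ and lies in $[0,H]$. Hence $\mathcal I_d\to\mathcal I$.

**Proposition 12.** For fixed $K$ and $d$, $\mathcal K_{\bar n}(\text{prior})/N\to\mathcal I_d(\alpha,\gamma_0)$ in probability.

*Proof.* **Smoothing.** By (F2), we may give each label the conditional mean $(1-\theta)\tanh(z/\theta)$, where $z$ is its field, and let $\theta\to0$ at the end. Now $s(v)$ denotes the entropy of such a label when $z\sim\mathcal N(0,1)$ is known up to a Gaussian error of variance $v$.

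This function is nondecreasing, concave and Lipschitz. Indeed, let $\pi$ be the probability of a label as $z$ is revealed by a Brownian motion. Then $s'=\frac12\sum_\pm\mathbb E\,\pi_z^2/\pi$, which is the mean of a convex function of the martingale $(\pi_z,\pi)$. Put $\ell(r)=\max_v[s(v)-rv/2]$.

Fix a typical $J^\circ$, and let $R(h)=\sum_{m,m'<d}h_{mm'}(J^\circ)^m(J^{\circ\top})^{m'}$. Let $Nf_n(h)$ be the information of the channel $R(h)$ plus the conditional entropy of the labels of $n$ blocks. Write $\mathbf E=2\nabla f_n(h)$. Identifying a polynomial with its coefficient vector,
$$p^\top\mathbf Ep=\mathbb E\,\mathrm{tr}\big(p(J^\circ)^\top Vp(J^\circ)\big).$$

**The entropy of one more block.** At a contact point, Lemma 10 shows that all overlaps between posterior samples concentrate. The fields of a new block are then asymptotically $\hat z+\zeta$, a sum of independent Gaussian vectors in $\mathbb R^K$. The part $\hat z$ is common to all samples. Polynomial approximation, as in Proposition 8, gives
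$$N(f_{n+1}-f_n)=H(\text{labels}\mid\hat z)+o(1).$$

By subadditivity, this entropy is at most $Ks\big(\sum_mb_m^2\mathbf E_{mm}\big)$.

For a lower bound, condition label $k$ on $\zeta_1,\dots,\zeta_{k-1}$. In any combination $Y_k+\sum_{l\ge1}\rho_lY_{k-l}$, the coefficient of $g_{k-m}$, for $m<d$, is $b_m$ times a *monic* polynomial of degree $m$ in $J^\circ$. Hence the entropy is at least
$$Ks\Big(\sum_mb_m^2\,p_m^\top\mathbf Ep_m\Big),\tag8$$
where $p_m$ minimizes $p^\top\mathbf Ep$ among monic polynomials of degree $m$.

These minimizers can be taken bounded. Multiplication by the variable has norm at most $3$ for this quadratic form. So each complex root can be moved into the disc of radius $3$ without increasing the form, and we then take real parts.

**Upper bound.** Apply (7) with $y=K(r/\alpha)\,\mathrm{diag}(b_m^2)$ for a fixed $r$. The right side is at most $K\ell(r/\alpha)+o(1)$. Summing and using Lemma 11 gives the expression in $\mathcal I_d$ at $r$.

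**Lower bound.** Blocks are exchangeable, so $f_n-f_{n-1}\ge f_{n+1}-f_n$. Apply (6) with $y=Kr_n\sum_mb_m^2p_mp_m^\top$, where $r_n/2$ is the slope of $s$ at the argument in (8). The right side is at least $K\ell(r_n)-o(1)$. With $r=\frac KN\sum_nr_n$, convexity gives $\frac KN\sum_n\ell(r_n)\ge\alpha\ell(r/\alpha)-o(1)$.

At $n=0$ there remains a linear channel $\gamma_0+\sum_j\rho_jp_j(J^\circ)p_j(J^\circ)^\top$. The $p_j$ are monic, of degrees $d_j$, and those of degree $m$ have total weight $rb_m^2$. Lemma 11 holds uniformly over bounded $h$, by equicontinuity. Since $\psi$ is monotone in $\Lambda$, it suffices to prove that for all $\lambda>0$,
$$\mathrm{tr}\log\Big(\lambda+\sum_j\rho_jp_j(\mathfrak c)p_j(\mathfrak c)^*\Big)\ge\mathrm{tr}\log(\lambda+r\mathbf C_d).\tag9$$

Approximate $\mathfrak c$ by a complex Gaussian matrix $\mathbf G$. Consider the block row
$$A(z)=\big[\sqrt\lambda,\ \big(\sqrt{\rho_j}\,z^{d_j}p_j(\mathbf G/z)\big)_j\big],$$
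which is a polynomial in $z$. By the Cauchy–Binet formula, $\log\det A(z)A(z)^*$ is subharmonic. On $|z|=1$ its expectation is constant, because $\mathbf G/z$ has the law of $\mathbf G$, and it gives the left side of (9). At $z=0$ it gives the right side. This proves (9). ∎

## 5 Proofs of the theorems

### 5.1 Proof of Theorem 1

Suppose first that $\mathcal I(\alpha)<H$. At time $t_\delta$, all but a fraction $\sqrt\delta$ of the $\nu_i$ with $i\in G$ put mass at least $1/2$ on a Hamming ball of radius $C\sqrt\delta N$. The typical rows in such a ball have prior mass at most $e^{-N(H-o_\delta(1))}$. Therefore $L(t_\delta)\ge H-o_\delta(1)$.

Choose $\delta$ so that this exceeds $\mathcal I(\alpha)$. Then choose $\vartheta,d,\eta,v_0,K,\theta$, in this order. By Propositions 8 and 12 with $\gamma_0=0$, $f$ stays arbitrarily close to $\mathcal I(\alpha)$ until $T\wedge t_\delta$. Since $L\le f$, it follows that $t_\delta>T$ whp. At time $T$ we have $L=f$. Splitting the neurons into $1/\eta$ groups proves the claim.

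If $\mathcal I(\alpha)=H$, the lower bound follows from monotonicity in $\alpha$ and continuity of $\mathcal I$. The upper bound holds because $\mathcal Z$ is at least the prior probability of $J$. In both cases the variable is bounded, so it also converges in mean. ∎

### 5.2 Proof of Theorem 2

**The threshold.** Write $\mathcal I(\alpha,\gamma_0)=\inf_\gamma[I_0(\gamma_0+\gamma)+W_\alpha(\gamma)]$, where
$$W_\alpha(\gamma)=\inf_r\Big\{\tfrac12\max_E[\Lambda_\mu(rE)-\gamma E]+\max_v[\alpha s(v)-rv/2]\Big\}.$$
We have $s(v)\ge c\sqrt v$ and $\Lambda_\mu(E)\ge1+\log(b^2E)$. Let $\gamma$ be large and $\alpha$ bounded below. If $r\le2\gamma/b^2$, the second term is at least $c/\gamma$. Otherwise, taking $E=1/(b^2r)$ shows that the first is at least $1/4$.

Since $H-I_0(\gamma)$ decays exponentially, there is $\bar\gamma$ such that $I_0+W_\alpha>H$ on $[\bar\gamma,\infty)$. On $[0,\bar\gamma]$, $W_\alpha\to\infty$ uniformly as $\alpha\to\infty$. Hence $\alpha_c<\infty$.

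The same compactness shows that at $\alpha_{\rm iid}$ the formula for independent inputs attains $H$ at some finite $r$. This $r$ is positive, since $s'(1)>0$ and $I_0(r)<r/2$ for $r>0$. As $\mu$ has positive variance, $\Lambda_\mu(E)\le E-cE^2$ on $[0,r]$. Taking $\gamma$ slightly below $r$ then gives $\psi_0(r\mu)<I_0(r)$. Thus $\mathcal I(\alpha_{\rm iid})<H$, and $\alpha_{\rm iid}<\alpha_c$.

**Above the threshold.** Let $\alpha'<\alpha_c<\alpha$, and fix $\delta$ and the constants of Proposition 7. At a live time, the next state has conditional entropy at least $v_0N\log2$. Therefore
$$\mathbb E\big[L(T)-L(\lfloor\alpha'N\rfloor)\big]\ge c(\alpha-\alpha')\,\mathbb P(t_\delta>T)-o(1),$$
with $c>0$ independent of $\alpha'$. By Theorem 1, the left side tends to $H-\mathcal I(\alpha')$, which vanishes as $\alpha'\uparrow\alpha_c$. So $t_\delta\le T$ whp. Since $\bar m$ is a bounded supermartingale, $\mathrm{MMSE}=\mathbb E\bar m(T)\le\delta+o(1)$. As $\delta$ is arbitrary, this proves part 1.

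**Below the threshold.** The typical matrices within Hamming distance $\delta N^2$ of any estimate have prior mass at most $e^{-N^2(H-o_\delta(1))}$. By Theorem 1, their posterior mass vanishes for small $\delta$.

For the last claim we may assume $\alpha\ge\alpha_c/2$, since the MMSE decreases with $\alpha$. The side channel carries information at most $\gamma_0N\,\mathrm{MMSE}/2$ about a row, given the orbit. Propositions 8 and 12 thus give
$$\tfrac12\gamma_0\liminf\mathrm{MMSE}\ge\mathcal I(\alpha,\gamma_0)-\mathcal I(\alpha).$$
For small $\gamma_0$ we have $\mathcal I(\alpha,\gamma_0)<H$, so the infimum over $\gamma$ is attained in $[0,\bar\gamma]$. The right side is then at least $\gamma_0I_0'(\bar\gamma+\gamma_0)$. We can take $E_0=2I_0'(\bar\gamma)>0$. ∎

## 6 Conclusion

Above $\alpha_cN$ steps, one orbit of a random deterministic sign network determines almost all of its discrete weights. Below that length it does not. Correlations in the firing pattern strictly delay this transition compared with independent inputs, and they enter only through the spectrum $\mu$.

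### Open problems

**Biased neurons.** The states $\{0,1\}$ used in [1] have a nonzero mean. Treating them requires an analogue of Proposition 5(a) around a fixed point that depends on $J$.

**Algorithms.** We do not know whether a polynomial-time algorithm reaches $\alpha_c$. A first-order transition suggests a hard phase.

**Exact recovery.** Theorem 2 allows $o(N^2)$ errors. Whether every weight is determined just above $\alpha_c$ remains open.

## Appendix: Words

### Proof of Lemma 1

Split the indices into groups $U$ of size about $\sqrt N$. Let $V^U$ be $V$ with the rows of $J$ in $U$ set to zero. Fix the diagonal matrices. Reveal the rows outside $U$, and then those of $U$ one at a time. Let $J^{<i}$ be the part of $J$ revealed before row $i$.

Let $A$ have bounded norm and be known before $J_i$. The Hanson–Wright inequality [20] and a union bound over sets of size $\delta N$ give $|J_iA|_\delta\le\theta$ and $|J_iAJ_i^\top-\mathrm{tr}A|\le\theta$, except with probability $e^{-cN}$. Apply this to
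$$A=V^U,\qquad V^U(J^{<i})^\top,\qquad (V^U)^\top(J^{<i})^\top .$$
More than $\theta|U|$ rows fail with probability at most $2^{|U|}e^{-c\theta|U|N}$. This allows a union bound over a net of $e^{CN}$ choices of diagonal matrices.

The third choice of $A$, summed over $U$, controls the entries $J_iV^UJ_j^\top$ with $j\in U$ revealed after $i$. After adjusting $\theta$, (a) and (b) therefore hold for $V^U$, whatever its type. Also $\mathrm{tr}V^U=\mathrm{tr}V+o(1)$.

It remains to compare $J_iV$ with $J_iV^U$, one factor at a time. A factor $J$ after an initial segment $V_1$ produces the error $J_iV_1^UP_UJ$, which is small. This settles forward words. It gives (a) for all words, since each is $WW'^\top$ with $W,W'$ forward.

Consequently $\mathrm{tr}V$ is small when $p\ne q$. To see this, use (a) to remove outer pairs $J,J^\top$ until a forward word or its transpose remains, whose diagonal is small by (b).

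When $p\ge q$, a factor $J^\top$ produces the error $J_iV_1^UJ^\top P_U$. It is small outside coordinate $i$. That coordinate is close to $\mathrm{tr}V_1$, which is small because $V_1$ contains more $J$ than $J^\top$. This proves (b).

The first bound in (c) follows from Bai and Yin's theorem $\limsup\|J^p\|_{op}\le p+1$ [18], applied to $Q_GJQ_G$. For the second, write $M=Q_SJ+P_{S\setminus G}J$ and expand. Each term begins with $P_SJ\,(Q_SJ)^lP_S$. The factor $(Q_SJ)^lP_S$ is independent of $P_SJ$ and has rank at most $|S|$. By a net argument, the product has norm at most $C_p(\sqrt{\bar\eta}+y)$, except with probability $e^{-y^2N}$. Take a union bound over $S$. ∎

### Proof of Lemma 2

We use induction on the total length. For $0\le s\le\pi\le1/2$, treat the rows independently as follows. Keep a row in both words with probability $s$, in only $W$ or only $W'$ with probability $\pi-s$ each, and otherwise delete it from both. Let $\mathcal V(\pi,s)$ be the expectation of the resulting product.

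At $s=0$ no row is used on both sides. So $\mathcal V(\pi,0)$ is an expectation of words in a single matrix. Moreover
$$\partial_s\mathcal V=\sum_l\mathbb E\,(W^{+l}-W^{-l})(W'^{+l}-W'^{-l})^\top,$$
where $\pm l$ means that row $l$ is kept or deleted.

By telescoping, $W^{+l}-W^{-l}$ is a sum of rank-one matrices. Each is the $l$-th column of a proper initial segment of the current word, times a row of bounded norm. Summing over $l$ gives products $W_1\Theta W_1'^\top$ of shorter words, with $\Theta$ bounded and diagonal.

Each entry $\Theta_{ll}$ is a polynomial in the auxiliary variable at $l$ and in the $l$-th diagonal entries of products of the factors involved. Hence $\Theta$ is stable if the original diagonals are. By induction, $\mathcal V(\pi,\pi)$ has the required form for $\pi\le1/2$.

Finally, $\mathcal V(\pi,\pi)$ is a polynomial of bounded degree in $\pi$, and its value at $1$ is $WW'^\top$. Lagrange interpolation concludes. ∎
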